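# Classical, quantum and super-quantum limits of the CHSH interference channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quek and Shor exhibited a deterministic two-sender, two-receiver channel, their Channel I, on which PR-boxes raise the sum-capacity to 2 bits from a classical value that they computed numerically to be 1. We show that a classical code of length two sends 3 bits over this channel without error, and that the classical sum-capacity lies in $[3/2,\,1.53)$. Entanglement of any finite dimension yields at most $\log_2(2+\sqrt2)<1.772$ bits. When one pair communicates at its full rate of one bit, we determine the other pair's capacity exactly. It is $(1+r)/2$ if the senders have $r\in[0,1]$ PR-boxes, or $r$ bits of communication, per channel use, with or without entanglement. Noisy PR-boxes with error probability at most 1.5% still beat entanglement, but at any fixed positive noise no classical wiring of them reaches sum rate 2. Finally, when the construction is extended to all finite abelian groups and all winning functions, the supremum of the super-quantum advantage is exactly a factor $4/3$, against both classical and entangled senders.

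## I. Introduction

In the CHSH game [2], separated players receive bits $s,t$ and must answer with bits $a,b$ such that $a\oplus b=st$. Classical players win with probability at most $3/4$, and entangled players with probability at most $\cos^2(\pi/8)$ [3]. The PR-box [4] wins always, although it cannot be used to signal.

Quek and Shor [1] turned this game into an interference channel. Each sender inputs a question and an answer. Each receiver gets its own sender's question, but both outputs are flipped if the game is lost. One PR-box per channel use removes the interference and gives sum rate 2. Lemma 1 of [1] puts the classical sum-capacity at 1, on the basis of a numerical maximization of $I(X_1:Y_1)+I(X_2:Y_2)$ over one channel use. The same paper rules out perfect communication with a $2\times d$ entangled state, and asks what becomes of the separations when the boxes are noisy.

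Later work has studied game-based multiple access channels [5, 6, 10] and other interference channels [7–9]. It does not settle the capacities of Channel I. Letting the receivers cooperate, as in [8], gives only the trivial bound 2, because one sender can then control both output bits. The class in [9] requires losing inputs to make the output noisier, so it contains no deterministic channel. We know of no earlier bound below 2 for Channel I with entanglement of unrestricted dimension.

The quantity maximized in [1] is the rate of treating interference as noise, and **on Channel I this is far from optimal**. We prove

$$\tfrac32\le C_{\rm classical}<1.53,\qquad C_{\rm quantum}\le\log_2(2+\sqrt2),\qquad C_{\text{super-quantum}}=2,$$

where the last equality is from [1]. The advantage of PR-boxes over classical senders is therefore a factor between $1.30$ and $4/3$, rather than 2. On the edge $R_1=1$ of the capacity region, we find the exact trade-off between $R_2$ and the number of boxes, for arbitrary block codes and entangled states. That converse uses a quantum query algorithm to build a dual witness.

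Section II fixes notation. Section III treats Channel I with classical, super-quantum, quantum and noisy super-quantum resources. Section IV treats larger alphabets, where our bounds on the whole capacity region meet asymptotically. Section V summarizes and states what remains open.

## II. Notation

Logarithms are to base 2, and $h$ is the binary entropy. We define the channel over a finite field $\mathbb F_q$. Sender 1 inputs $X_1=(s,a)$, Sender 2 inputs $X_2=(t,b)$, and

$$e=a+b-st,\qquad Y_1=s+e,\qquad Y_2=t+e. \tag{1}$$

For $q=2$ this is Channel I, given by Table I of [1]. Over $n$ uses these symbols denote vectors in $\mathbb F_q^n$. Products such as $st$ are coordinatewise, $w\cdot y$ is the dot product, $|w|$ is the number of nonzero coordinates of $w$, and $\mathbf 1$ is the all-ones vector.

A code has independent uniform messages $M_j$ with $K_j=\lceil2^{nR_j}\rceil$ values, and decoders $D_j$ that map each $y\in\mathbb F_q^n$ to a message. Its error $\varepsilon$ is the probability that at least one receiver is wrong. The capacity region is the closure of the set of pairs $(R_1,R_2)$ attainable with $\varepsilon\to0$. The sum-capacity $C$ is the maximum of $R_1+R_2$ on this region.

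Only the senders share resources.

- A *classical* strategy may use shared randomness.
- A *quantum* strategy uses a shared state of any finite dimension. Each sender obtains her whole input block from a measurement that depends on her message.
- A *$k$-assisted* strategy uses such a state together with either $k$ PR-boxes or $k$ symbols of $\mathbb F_q$ exchanged between the senders. The boxes may be queried adaptively and in any order. The communication may be interactive, with a fixed speaking order. Assistance *at rate $r$* means $k\le rn$.

A PR-box over $\mathbb F_q$ returns, on inputs $s,t$, a uniformly random pair with $a+b=st$.

## III. Channel I

In this section $q=2$, except in Lemma 3.

### A. Capacity of Channel I with a classical strategy

A flip of both outputs need not be noise. The flips can carry a message that both receivers decode, as in the rate splitting of Han and Kobayashi [11].

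**Lemma 1 (Three bits in two uses).** *A deterministic code of length two achieves $(R_1,R_2)=(1,\tfrac12)$ with zero error.*

*Proof.* Sender 1 holds bits $u,c$ and Sender 2 holds a bit $v$. They transmit as follows.

| Use | $(s,a)$ | $(t,b)$ | $e$ | $Y_1$ | $Y_2$ |
|---|---|---|---|---|---|
| 1 | $(u-c,\ c)$ | $(0,0)$ | $c$ | $u$ | $c$ |
| 2 | $(0,\ c)$ | $(v,0)$ | $c$ | $c$ | $v+c$ |

Receiver 1 reads $u$ and $c$ directly. Receiver 2 subtracts its first output from its second. ∎

This disproves the value $C_{\rm classical}=1$ reported in [1]. No classical code does much better.

**Lemma 2 (Classical capacity of Channel I).** *We have $3/2\le C_{\rm classical}<1.53$. The upper bound also holds for quantum strategies in which $s$ is a function of $M_1$ and $t$ is a function of $M_2$.*

*Proof.* A classical code can be derandomized without increasing $\varepsilon$, so it suffices to prove the second statement. The idea is to compare the message actually sent by Sender 1 with an independent message that she might have sent.

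Let Sender 2 measure first, and let $Q$ be Sender 1's quantum system. By no-signaling, $Q$ is independent of $M_2$. Put $B_u=b+ut$ for $u\in\mathbb F_2^n$. Then (1) reads

$$Y_1=s+a+B_s,\qquad Y_2=a+B_{s+\mathbf 1}.$$

Fix two messages $m,m'$ of Sender 1, with question strings $s,s'$. As in the proof of information causality [12], we apply the chain rule to classical variables with quantum side information:

$$\log K_2=H(M_2|Q)\le H(B_{s'}|Q)+H(B_{s+\mathbf 1}|B_{s'})+H(M_2|B_{s+\mathbf 1},Q). \tag{2}$$

Measuring $Q$ as prescribed for $m'$ produces the answer string $a$. By data processing, the first term is at most $H(Y_1|M_1=m')$. Measuring instead as for $m$ bounds the third term by $H(M_2|Y_2,M_1=m)$.

For the middle term, let $p_i=\Pr(s_i=1)$ and $p_i'=\Pr(t_i=1)$ under uniform messages. Since $B_{s+\mathbf 1}+B_{s'}=(\mathbf 1+s+s')t$, that term is at most

$$\sum_{i:\,s_i=s_i'}h(p_i').$$

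Now average (2) over independent uniform $m,m'$. We have $\Pr(s_i=s_i')=(1+x_i)/2$, where $x_i=(1-2p_i)^2$. Fano's inequality gives

$$H(M_2|Y_2,M_1)=o(n),\qquad H(Y_1|M_1)\le n-\log K_1+o(n).$$

Hence

$$\log K_1K_2\le n+\tfrac12\sum_i(1+x_i)h(p_i')+o(n).$$

The same holds with the senders exchanged. With $x_i'=(1-2p_i')^2$, the average of the two bounds is

$$R_1+R_2\le1+\frac1{2n}\sum_i\Phi_i+o(1),\qquad \Phi_i=\frac{(1+x_i)h(p_i')+(1+x_i')h(p_i)}2. \tag{3}$$

Appendix A shows that $\Phi_i\le1.0565$, which gives $R_1+R_2\le1.52825$. ∎

If all $p_i,p_i'$ lie in $\{0,\frac12,1\}$, then $\Phi_i=1-x_ix_i'\le1$. So $3/2$ is exactly optimal among such codes, which include all codes with $\mathbb F_2$-affine encoders.

### B. Capacity of Channel I with super-quantum assistance

For general entangled senders the questions are themselves measurement outcomes, and the preceding proof does not apply. We use Fourier analysis instead.

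Fix a nontrivial additive character $\chi$ of $\mathbb F_q$. Given a code, write $\mathbb E_{y_1,y_2}$ for expectation when the messages are $D_1(y_1)$ and $D_2(y_2)$. For $w\in\mathbb F_q^n$ and $\varphi:\mathbb F_q^n\to\mathbb C$, define

$$T_w(\varphi)=\sum_{y_1,y_2}\varphi(y_1)\,\mathbb E_{y_1,y_2}\Big[\mathbb 1\{Y_1-y_1=Y_2-y_2\}\,\chi\big(w\cdot(Y_1-y_1)\big)\Big].$$

**Lemma 3 (Fourier estimate).** *Every $k$-assisted code for the channel (1) satisfies*

$$|T_w(\varphi)|\le q^{(3n+k-|w|)/2}\,\|\varphi\|_2,\qquad\text{where }\|\varphi\|_2^2=\sum_y|\varphi(y)|^2.$$

The proof, in Appendix B, finds a CHSH game whose questions are the *outputs* $y_1,y_2$. It then applies the operator-norm method used for XOR games and their finite-field versions [13, 14]. Communication is accounted for as in [15].

The estimate is strongest at $w=\mathbf 1$. There, however, the contribution of the string actually received can be cancelled by other strings in the same decoding set. We suppress those strings using low-degree polynomials, supplied by two published results.

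- **Oracle identification** [16, Theorem 2]. If $n<L\le2^n$ and $\mathcal D\subseteq\{0,1\}^n$ has at most $L$ elements, then a quantum algorithm identifies any input from $\mathcal D$, with probability at least $2/3$, using $O(\sqrt{n\log L})$ queries.
- **The polynomial method** [17]. The probability of each output of a $T$-query quantum algorithm is a real polynomial of degree at most $2T$ in the input bits.

Thus, for an absolute constant $c_0$, there are polynomials $g_y$, $y\in\mathcal D$, of degree at most $c_0\sqrt{n\log L}$ such that

$$g_y(y)\ge\tfrac23,\qquad g_y(Y)\ge0,\qquad\sum_{y\in\mathcal D}g_y(Y)\le1\quad\text{for all }Y\in\{0,1\}^n. \tag{4}$$

The last two conditions hold even for $Y\notin\mathcal D$. This is what makes decoding errors harmless below.

**Lemma 4 (Exact trade-off at full rate).** *With assistance at rate $r\in[0,1]$, the pair $(1,R_2)$ lies in the capacity region of Channel I if and only if*

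$$R_2\le\frac{1+r}2.$$

*This holds for PR-boxes and for communication, with or without entanglement.*

*Proof.* For achievability, spend one box on each of a fraction $r$ of the uses. This sets $e=0$ and gives rates $(1,1)$ on those uses. One bit of communication does the same: Sender 1 announces $s$ and sets $a=0$, and Sender 2 sets $b=st$. Apply Lemma 1 to the remaining uses.

For the converse, consider codes with $R_1$ close to 1, $n$ large and $\varepsilon\le1/40$. The decoding sets $\mathcal D_m=D_1^{-1}(m)$ have average size $2^n/K_1$. Put

$$L=\max\{n+1,\lfloor10\cdot2^n/K_1\rfloor\},$$

and call $m$ *good* if $|\mathcal D_m|\le L$. At least nine tenths of the messages are good. For each good $m$, choose polynomials (4) for $\mathcal D_m$. Put $g_y=0$ for all other $y$. All degrees are at most $d=c_0\sqrt{n\log L}$, and

$$d/n\to\gamma:=c_0\sqrt{1-R_1}.$$

We take $R_1$ close enough to 1 that $\gamma<1/2$. Consider the random variable

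$$Z=\sum_{y\in\mathcal D_{M_1}}\mathbb 1\{D_2(y+Y_1+Y_2)=M_2\}\,(-1)^{|y+Y_1|}\,g_y(Y_1).$$

By (4), $|Z|\le1$ always, and $Z=0$ if $M_1$ is not good. Suppose that $M_1$ is good and both receivers are correct. Then the term $y=Y_1$ is at least $2/3$, and the other terms have total absolute value at most $1/3$. Therefore

$$\mathbb EZ\ge\tfrac13(0.9-\varepsilon)-\varepsilon\ge\tfrac14. \tag{5}$$

Next, expand each polynomial in characters:

$$g_y(Y)=\sum_{|z|\le d}\varphi_z(y)(-1)^{z\cdot(Y+y)}.$$

Each $|\varphi_z(y)|$ is at most the mean of $g_y$ over the cube. So (4) gives $\sum_{y\in\mathcal D_m}|\varphi_z(y)|\le1$ for every $m$, and hence $\|\varphi_z\|_2^2\le K_1$.

Substitute the expansion into $Z$, with $y_1=y$ and $y_2=y+Y_1+Y_2$. Since $|\mathbf 1+z|=n-|z|$, Lemma 3 gives

$$K_1K_2\,\mathbb EZ=\sum_{|z|\le d}T_{\mathbf 1+z}(\varphi_z)\le2^{nh(d/n)}\,2^{n+(k+d)/2}\sqrt{K_1}.$$

Combining this with (5) and letting $n\to\infty$, we obtain

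$$R_1+2R_2\le2+r+\gamma+2h(\gamma).$$

The right side is continuous in $R_1$, so the inequality extends to the closure of the achievable set. At $R_1=1$ we have $\gamma=0$, and the claim follows. ∎

**Corollary 1 (Two optimal protocols).** *At $R_1=1$, classical and entangled senders both have maximum rate $R_2=1/2$. Sum rate 2 requires assistance at rate $r\ge1$, even when entanglement is free.*

In particular, the protocol of [1] uses asymptotically as few boxes as possible.

### C. Capacity of Channel I with quantum assistance

Averaging Lemma 3 over all $w$ bounds the sum rate everywhere.

**Lemma 5 (Capacity of Channel I if the senders share entanglement).** *Every quantum code for Channel I satisfies*

$$K_1K_2(1-\varepsilon)\le(2+\sqrt2)^n.$$

*Hence $C_{\rm quantum}\le\log(2+\sqrt2)<1.772$, and the success probability decays exponentially at any sum rate above $\log(2+\sqrt2)$.*

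*Proof.* For use in Section IV, we allow general $q$ and $k$. Take $\varphi\equiv1$. The average of $\chi(w\cdot\nu)$ over $w$ is $\mathbb 1\{\nu=0\}$, so

$$q^{-n}\sum_wT_w(1)=\sum_{y_1,y_2}\mathbb E_{y_1,y_2}\big[\mathbb 1\{Y_1=y_1,\,Y_2=y_2\}\big]=K_1K_2(1-\varepsilon).$$

The last step groups the pairs $(y_1,y_2)$ by the messages to which they decode. Now $\|\varphi\|_2=q^{n/2}$ and $\sum_wq^{-|w|/2}=(1+(q-1)q^{-1/2})^n$. Lemma 3 therefore gives

$$K_1K_2(1-\varepsilon)\le q^{k/2}\big(q+(q-1)\sqrt q\big)^n. \tag{6}$$

Set $q=2$ and $k=0$. ∎

### D. Capacity of Channel I with noisy PR-boxes

An *$\eta$-noisy* box has uniform marginals and violates $a+b=st$ with probability $\eta\in(0,\frac12)$ on every input. Let $C_\eta$ be the sum-capacity with unlimited independent such boxes, shared randomness and arbitrary classical wirings, but no entanglement. Wirings include adaptive distillation protocols.

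**Lemma 6 (Noisy boxes).** *We have*

$$2-2h(\eta)\le C_\eta\le2-0.91\,\eta(1-\eta).$$

*In particular, $C_\eta>C_{\rm quantum}$ for $\eta\le0.015$.*

*Proof.* With one box per use, each pair sees a binary symmetric channel with crossover probability $\eta$. This gives the lower bound, which exceeds $1.775$ for $\eta\le0.015$.

For the upper bound, fix the shared randomness at its best value, and put $\rho=1-2\eta$. The hypercontractivity ribbon of a pair $(A,B)$ is the set of $(\lambda_1,\lambda_2)$ such that

$$\lambda_1I(U:A)+\lambda_2I(U:B)\le I(U:AB)\quad\text{for all }U.$$

Beigi and Gohari [18] proved that any pair generated by wirings without shared randomness has a ribbon containing the intersection of the ribbons of the boxes, over all their inputs. Each input to our box produces uniform bits with correlation $\pm\rho$. Their ribbon contains every $(\lambda_1,\lambda_2)\in(0,1)^2$ with $(1-\lambda_1)(1-\lambda_2)\ge\rho^2\lambda_1\lambda_2$, by two-function hypercontractivity [19] and [18, Theorem 2].

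For fixed messages, take $(A,B,U)=(X_1,X_2,X_2)$ and let $\lambda_1\to0$ along the boundary of this set. We obtain $I(X_1:X_2)\le\rho^2H(X_2)$, or equivalently

$$I(X_1:X_2)\le\frac{\rho^2}{1-\rho^2}H(X_2|X_1).$$

Let $G=2-R_1-R_2$. By (1), $X_1,Y_1,Y_2$ together determine $X_2$. Fano's inequality then gives

$$H(X_2|X_1M_1M_2)\le H(Y_1|M_1)+H(Y_2|M_2)\le nG+o(n).$$

Hence

$$J:=I(X_1:X_2|M_1M_2)\le\frac{\rho^2}{1-\rho^2}\,nG+o(n). \tag{7}$$

By no-signaling, the law of $X_j$ given the messages depends only on $M_j$. Sampling the two inputs independently from these laws therefore defines a classical code with the same decoders. Let $\pi$ be its success probability. The relative entropy between the joint laws of the two codes is $J$, so data processing gives $J\ge(1-\varepsilon)\log(1/\pi)-1$.

By Lemma 5, $\log(1/\pi)\ge n(g-G)$, where $g=2-\log(2+\sqrt2)>0.228$. Comparing with (7) gives

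$$G\ge(1-\rho^2)g=4\eta(1-\eta)g\ge0.91\,\eta(1-\eta).\qquad∎$$

## IV. Channels over larger alphabets

One might hope to recover a factor 2 by changing the game. Let $\Gamma$ be a nontrivial finite abelian group and $f:\Gamma^2\to\Gamma$ any function, and replace $e$ in (1) by $a+b-f(s,t)$. The box that returns a uniform solution of $a+b=f(s,t)$ is non-signaling. It achieves the largest possible sum rate, $C_{\text{super-quantum}}=2\log|\Gamma|$.

**Lemma 7 (Capacity region over $\mathbb F_q$).** *For $r\in[0,1]$, define*

$$\mathcal P(\Delta)=\Big\{(R_1,R_2):\ 0\le R_1,R_2\le\log q,\ \ R_1+R_2\le\tfrac{3+r}2\log q+\Delta\Big\}.$$

*With assistance at rate $r$, the capacity region of (1) contains $\mathcal P(0)$ and is contained in $\mathcal P\big(\log(1+q^{-1/2})\big)$. The inner bound needs no entanglement.*

*Proof.* The code of Lemma 1 works over $\mathbb F_q$. Mixing it with assisted uses, as in Lemma 4, achieves $(1,\frac{1+r}2)\log q$. Exchanging the senders and time-sharing gives $\mathcal P(0)$. The outer bound follows from (6) and the sizes of the output alphabets. ∎

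**Corollary 2 (Largest separation in this family).** *Over all $\Gamma$ and $f$,*

$$\sup\frac{C_{\text{super-quantum}}}{C_{\rm classical}}=\sup\frac{C_{\text{super-quantum}}}{C_{\rm quantum}}=\frac43.$$

*Proof.* In Lemma 1, add $f(u-c,0)$ to Sender 1's first answer and $f(0,v)$ to Sender 2's second answer. Then $e=c$ in both uses, so $C_{\rm classical}\ge\frac32\log|\Gamma|$ for every $f$. Both ratios are therefore at most $4/3$. By Lemma 7 with $r=0$, both tend to $4/3$ for $f(s,t)=st$ as $q\to\infty$. ∎

## V. Discussion and conclusion

We have established the following.

- **Channel I:** $3/2\le C_{\rm classical}<1.53$ and $C_{\rm quantum}<1.772$. The qualitative separation claimed in [1] holds for all block codes, and it survives 1.5% noise in the boxes.
- **The edge $R_1=1$:** each PR-box, up to one per channel use, is worth exactly half a bit, as is each bit of communication. Entanglement adds nothing.
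- **Large fields:** the same exchange rate describes the whole capacity region, up to an additive gap that vanishes as $q\to\infty$.

We have not determined the binary sum-capacities exactly. We conjecture that $C_{\rm classical}=C_{\rm quantum}=3/2$.

The classical half of this conjecture is connected to a problem in extremal set theory. Let $C_{\wedge\vee}$ be the sum-capacity of the AND-OR interference channel, which after relabeling has outputs $\sigma(1+\tau)$ and $\tau(1+\sigma)$ on binary inputs $\sigma,\tau$. Then

$$C_{\rm classical}\le1+\tfrac12C_{\wedge\vee}. \tag{8}$$

To see this, take a deterministic code and draw independent copies $s',t'$ of its question strings. Reveal them to both receivers, together with $b+s't$ and $a+t's$. Given $s',t'$, these two strings have entropies $H(Y_1|M_1)$ and $H(Y_2|M_2)$, which total at most $n(2-R_1-R_2)+o(n)$.

Conditioned on what was revealed, the inputs remain independent. Up to known shifts, the outputs are those of the AND-OR channel with $\sigma=s+s'$ and $\tau=t+t'$. By Fano's inequality, the two conditional mutual informations total at least $n(2R_1+2R_2-2)-o(n)$. By random coding over blocks, they total at most $nC_{\wedge\vee}$. This proves (8).

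The statement $C_{\wedge\vee}=1$ is the vanishing-error analogue of Simonyi's sandglass conjecture; see [20, 21]. It would imply $C_{\rm classical}=3/2$.

## Appendix A: Remainder of the proof of Lemma 2

For $x=(1-2p)^2$, write $h(p)=1-x+\delta(x)$. The power series of the binary entropy gives

$$\delta(x)=x-\sum_{j\ge1}\frac{x^j}{2j(2j-1)\ln2}.$$

So $\delta$ is concave on $[0,1]$, and $\delta(x)\le(1-\frac1{2\ln2})x\le0.28x$. At $x=0.64$ we have

$$\delta=h(0.1)-0.36<0.109,\qquad \delta'=1-\frac{\log9}{3.2}\in(0,0.01).$$

The tangent line at this point shows that $\delta<0.113$ on $[0,1]$.

Drop the index $i$ in (3), and assume by symmetry that $x'\le x$. Then

$$\Phi-1=-xx'+\frac{(1+x')\delta(x)+(1+x)\delta(x')}2\le\frac{\delta(x)}2+x'(0.14-0.72x).$$

If $x\ge0.2$, the last term is nonpositive, so $\Phi-1\le0.0565$. If $x<0.2$, each of the two terms is at most $0.028$. ∎

## Appendix B: Proof of Lemma 3

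**Step 1: describing the strategy.** Communication of $k$ symbols simulates $k$ PR-boxes. Sender 1 acts first, using shared random symbols as her box outputs, and sends her $k$ box inputs. Sender 2 can then compute the output of any box on any input. So it suffices to treat communication.

Let $\Psi$ be the shared state, purified so as to include shared randomness. Suppose Sender $j$ receives $k_j$ symbols, with $k_1+k_2=k$. For a transcript $\ell$, let $E^{m_1}_{\ell,s,a}$ be the POVM element of the following event: Sender 1, fed the incoming symbols of $\ell$, emits the outgoing symbols of $\ell$ and inputs $(s,a)$. Define $F^{m_2}_{\ell,t,b}$ likewise. Then

$$\Pr(s,a,t,b\,|\,m_1,m_2)=\sum_\ell\langle\Psi|E^{m_1}_{\ell,s,a}\otimes F^{m_2}_{\ell,t,b}|\Psi\rangle.$$

For each fixed string of incoming symbols, the operators $E$ form a POVM. Consequently

$$\sum_{s,a}E^{m_1}_{\ell,s,a}\le I\quad\text{for each }\ell,\qquad\sum_{\ell,s,a}E^{m_1}_{\ell,s,a}=q^{k_1}I. \tag{9}$$

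The same holds for $F$, with $k_2$ in place of $k_1$.

**Step 2: factoring the phase.** The event $Y_1-y_1=Y_2-y_2$ says that $s=y_1+\theta$ and $t=y_2+\theta$ for some $\theta\in\mathbb F_q^n$. On this event,

$$Y_1-y_1=(a+\theta-\theta y_1-\theta\theta)+(b-\theta y_2)-y_1y_2.$$

The first bracket involves only Sender 1's data, and the second only Sender 2's. Define

$$A^{y_1}_{\ell,\theta}=\sum_a\chi\big(w\cdot(a+\theta-\theta y_1-\theta\theta)\big)\,E^{D_1(y_1)}_{\ell,\,y_1+\theta,\,a},$$

$$B^{y_2}_{\ell,\theta}=\sum_b\chi\big(w\cdot(b-\theta y_2)\big)\,F^{D_2(y_2)}_{\ell,\,y_2+\theta,\,b},$$

and form the vectors

$$\xi_{y_1}=\bigoplus_{\ell,\theta}\big((A^{y_1}_{\ell,\theta})^\dagger\otimes I\big)\Psi,\qquad\zeta_{y_2}=\bigoplus_{\ell,\theta}\big(I\otimes B^{y_2}_{\ell,\theta}\big)\Psi.$$

Then

$$T_w(\varphi)=\sum_{y_1,y_2}\chi\big(-w\cdot(y_1y_2)\big)\,\varphi(y_1)\,\langle\xi_{y_1},\zeta_{y_2}\rangle. \tag{10}$$

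**Step 3: bounding the norms.** Suppose $G_j\ge0$, $\sum_jG_j\le I$ and $|f_j|=1$. For any vector $\psi$ and unit vector $\phi$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_jf_j\langle\phi|G_j|\psi\rangle\Big|^2\le\sum_j\langle\phi|G_j|\phi\rangle\sum_j\langle\psi|G_j|\psi\rangle\le\sum_j\langle\psi|G_j|\psi\rangle.$$

So $\|\sum_jf_jG_j\psi\|^2\le\sum_j\langle\psi|G_j|\psi\rangle$. Applying this to each block of $\xi_{y_1}$ and $\zeta_{y_2}$, and using (9), we get

$$\|\xi_{y_1}\|^2\le q^{k_1},\qquad\|\zeta_{y_2}\|^2\le q^{k_2}.$$

The matrix with entries $\chi(-w\cdot(y_1y_2))$ is a tensor product of $n$ matrices of size $q\times q$. A factor with $w_i=0$ is the all-ones matrix, of norm $q$. A factor with $w_i\ne0$ is $\sqrt q$ times a unitary. The whole matrix thus has norm $q^{n-|w|/2}$, and (10) gives

$$|T_w(\varphi)|\le q^{n-|w|/2}\cdot q^{k_1/2}\|\varphi\|_2\cdot q^{(n+k_2)/2}=q^{(3n+k-|w|)/2}\|\varphi\|_2.\qquad∎$$
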